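\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\im}{\mathrm i}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\nk}[1]{\|#1\|_{[K]}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{How many sources can a rotating interferometer recover? A sharp sparsity law for Earth-rotation synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In radio-interferometry (RI), $Q$ antennas observing during $B$ batches collect about $Q^2B$ Fourier samples of the sky. The theory of compressive RI assumes that images with nearly that many nonzero pixels can be recovered. All these samples, however, lie on fewer than $Q^2$ ellipses drawn by the rotation of the Earth. We determine the recoverable sparsity up to logarithmic factors. For a planar array at latitude $\varphi$, a field at declination $\delta$ and a large enough image, it is
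\[
Q^2\min\{B,B_*\},\qquad B_*=\max\Big\{1,\ \min\big\{Q^2|\sin\delta|,\ Q\,|\sin\delta/\sin\varphi|^{1/2}\big\}\Big\}.
\]
A long observation thus reaches order $Q^3$ in general, $Q^2$ on the celestial equator, and $Q^4$ from the terrestrial equator. Below this level, $\ell_1$ minimization with a suitable random array stably recovers all nonnegative skies on any prescribed support. It still does so after the visibilities are compressed to a number of modulated rank-one projections that is nearly linear in the sparsity. Above this level, there is one support on which every array, schedule and decoder is unstable. In particular, when $B$ is well above $B_*$, no array has the restricted isometry property assumed in compressive RI.
\end{abstract}

\section{Introduction}

A radio interferometer measures one Fourier coefficient of the sky, or \emph{visibility}, for each pair of antennas. As the Earth turns, the measured frequency moves along an ellipse, the \emph{track} of that pair. This is how a few dozen antennas produce detailed images \cite{tms}.

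With $Q$ antennas and $B$ short integrations, or \emph{batches}, there are $V=Q(Q-1)B$ visibilities. Leblanc, Wiaux and Jacques \cite{lwj} proposed to compress them during the acquisition, by random beamforming and random modulations. For the scheme without modulations, they proved that a $K$-sparse sky can be recovered from about $K$ compressed measurements. Their proof rests on a hypothesis about the telescope \cite[Assumption 5]{lwj}: the visibilities should have the restricted isometry property (RIP) of order $K$ whenever $V$ exceeds $K$ by a polylogarithmic factor.

This hypothesis treats each batch as a fresh supply of Fourier samples. Yet the $Q$ antenna positions determine all the tracks. This raises a basic question about aperture synthesis: \emph{by how much does the rotation of the Earth increase the number of sources that an array can recover?} We show that the gain is proportional to $B$ until $B$ reaches an explicit value $B_*$, and that it stops there.

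\subsection{Related Work}

Compressive sensing was brought to RI with randomly drawn Fourier samples as the model \cite{wiaux}. Guarantees that respect the pair structure of an array concern a single snapshot. Fannjiang, Strohmer and Yan \cite{fsy} treated randomly placed targets. H\"ugel, Rauhut and Strohmer \cite{hrs} proved that a fixed $K$-sparse scene on $N$ pixels is recovered from $Q$ random antennas when $Q^2\gtrsim K\log^2N$. Their model, from radar, samples sums of positions instead of differences. This is the closest positive result, and we follow it in treating the antenna pairs as a $U$-statistic. The compression scheme of \cite{lwj} was developed further in \cite{mrop,rapha}, which refer to \cite{lwj} for its recovery guarantee. We know of no earlier guarantee for a rotating array beyond order $Q^2$.

Sampling by independent blocks, such as lines, is analyzed in \cite{bbw1,bbw2}. The closest negative result is that of Jaming, Negreira and Romero \cite{jnr}. They showed that undersampled spirals and equispaced circles are unstable on compressible images, because these curves locally resemble parallel lines. Our obstruction is a Knapp example \cite[Ch.~IX]{stein}, and it needs no regularity in the spacing of the tracks.

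Fourier restriction estimates were applied to sparse recovery by Iosevich and Mayeli \cite{im}, on the set of missing frequencies. We apply the Stein--Tomas theorem to each observed track. We also use the golfing scheme of Gross \cite{gross} (see also \cite{cp}) and the importance weights of variable-density sampling \cite{kw}. Our estimate for crossing tracks is in the spirit of C\'ordoba's $L^2$ argument for the Kakeya problem \cite{cordoba}.

\subsection{Contributions}

\paragraph{Recovery beyond the number of baselines}
Theorem~\ref{thm:main} gives stable recovery up to sparsity $Q^2\min\{B,B_*\}$, divided by a polylogarithmic factor. It assumes no isometry property. One antenna distribution serves all latitudes and declinations, with constants that do not depend on them. As in \cite{hrs}, the support and the signs are arbitrary but fixed before the array is drawn.

\paragraph{A matching limit for all arrays}
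Theorem~\ref{thm:conv} shows that the dependence on each of $Q$, $B$, $\varphi$ and $\delta$ is optimal up to logarithms, for images at least about $Q^2$ pixels wide. It also rules out \cite[Assumption 5]{lwj} for long observations, under any weighting of the visibilities.

\paragraph{A guarantee for the complete compressive instrument}
Theorem~\ref{thm:main} also holds after compression by $P$ rank-one projections per batch and $M\le B$ modulations. It suffices that $PM$ exceed $K$ by a polylogarithmic factor and that $P$ be at least logarithmic. The modulated case was left open in \cite{lwj}.

\subsection{Notations and Conventions}

We write $e(x)=\exp(2\pi\im x)$, and $|u|$ for the Euclidean norm of $u=(u_1,u_2)\in\R^2$. Images are indexed by $\Lambda=\{0,\dots,N_1-1\}^2$, with $N_1\ge2$ and $N=N_1^2$. The image $g_S$ is the restriction of $g$ to $S\subset\Lambda$, and $\mathbf e_t$ is the unit source at pixel $t$. With $\D=[-\frac12,\frac12]^2$, we set
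\[
\F g(\xi)=\sum_{t\in\Lambda}g_t\,e(-t\cdot\xi),\qquad \hat g=\mathbf 1_\D\,\F g .
\]
Thus $g_t=\int\hat g(\xi)e(t\cdot\xi)\ud\xi$ and $\int|\hat g|^2=\|g\|_2^2$. The notation $x\lesssim y$ means $x\le Cy$. Unless stated otherwise, constants depend only on the numbers $\rho$, $|\Hc|$ and $c_0$ of Sec.~\ref{sec:ass}. Table~\ref{tab:not} lists the main symbols.

\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab:not}
\begin{tabular}{|c|l|}
\hline
$Q\ge2$, $B$, $V$ & Numbers of antennas, batches and visibilities\\
$P$, $M$ & Numbers of projections and modulations\\
$K$, $L$ & Sparsity level, $1\le K\le N$, and $L=\log(NQB)$\\
$\varphi$, $\delta$, $H$ & Latitude and declination, in $[-\pi/2,\pi/2]$, and hour angle\\
$s$, $\sigma$, $\eta$ & $|\sin\varphi|$, $|\sin\delta|$ and $\cos\varphi\cos\delta$\\
\hline
\end{tabular}
\end{table}

\section{Acquisition and Sensing Model}

\subsection{From the Antenna Positions to the Visibilities}

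As in \cite{lwj}, the observation is monochromatic, the field is narrow, and the vignetted sky is bandlimited and described by $\theta\in\R^\Lambda$. We take its spectrum to be $\hat\theta$.

The antennas lie on the ground at $p_1,\dots,p_Q\in\R^2$. The coordinates point east and north, and the unit of length is the wavelength divided by the angular size of a pixel. At hour angle $H$, a baseline $u=p_j-p_k$ measures the frequency $A(H)u$, where \cite[Ch.~4]{tms}
\[
A(H)=\begin{pmatrix}\cos H&-\sin\varphi\sin H\\ \sin\delta\sin H&\sin\delta\sin\varphi\cos H+\eta\end{pmatrix}.
\]
This matrix represents the orthogonal projection of the ground on the plane of the sky, so $\|A(H)\|\le1$. Its determinant, $\sin\varphi\sin\delta+\eta\cos H$, is the sine of the elevation of the field. In complex notation,
\begin{equation}\label{eq:track}
A(H)u=\big(\Re\zeta(H),\ \sin\delta\,\Im\zeta(H)+\eta u_2\big),\qquad \zeta(H)=(u_1+\im u_2\sin\varphi)e^{\im H}.
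\end{equation}
The track of $u$ is therefore an ellipse centered on the vertical axis. Its semi-axes are $r$ and $\sigma r$, where
\begin{equation}\label{eq:r}
r=|\zeta|\ge\max\{|u_1|,\ s|u|\}.
\end{equation}
For batches at hour angles $H_1,\dots,H_B$, the normalized visibility operator is
\[
(\Phi\theta)_{bjk}=V^{-1/2}\,\hat\theta\big(A(H_b)(p_j-p_k)\big),\qquad j\ne k .
\]

\subsection{Compressive Sensing Scheme}

After removal of the autocorrelations, the modulated rank-one projections (MROP) of \cite{lwj} act on a visibility vector $v$ by
\[
(Rv)_{il}=(PM)^{-1/2}\sum_{b=1}^B\gamma_{lb}\sum_{j\ne k}\overline{\alpha_{ibj}}\,v_{bjk}\,\beta_{ibk},\qquad 1\le i\le P,\quad 1\le l\le M .
\]
The $\alpha_{ibj}$ and $\beta_{ibk}$ are uniform on the unit circle, and the $\gamma_{lb}$ are uniform signs. They are independent of each other, of the array and of the schedule. The case $M=1$ is equivalent to the integrated scheme analyzed in \cite{lwj}.

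\section{Image Recovery Guarantees}

\subsection{Working Assumptions}\label{sec:ass}

Three assumptions are used for the positive result. The negative result uses none of them.

\begin{assumption}[Visible field]\label{a:vis}
The hour angles lie in an interval $\Hc$ with $0<|\Hc|\le2\pi$, on which $\det A(H)\ge1/\rho$ for some $\rho\ge1$.
\end{assumption}

It follows that $\|A(H)^{-1}\|\le\rho$ on $\Hc$, so only baselines with $|u|\le\rho$ can reach $\D$.

\begin{assumption}[Schedule]\label{a:sch}
Either the $H_b$ are independent and uniform on $\Hc$ (\emph{random schedule}), or they are the midpoints of $B\ge N_1$ equal subintervals of $\Hc$ (\emph{regular schedule}).
\end{assumption}

The random schedule describes separate snapshots, and the regular one an uninterrupted observation. In the latter case, $B\gtrsim N_1$ is the usual condition for neglecting the motion of the antennas within a batch.

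\begin{assumption}[Multiscale random array]\label{a:arr}
The antenna positions are independent of each other and of the schedule. Their common density $f$ satisfies, for some $c_0>0$,
\[
f(x)\ge\frac{c_0}{(|x_1|+1/N)\log N}\qquad\text{for all } x\in\R^2 \text{ with } |x|\le3\rho .
\]
\end{assumption}

Such densities exist for all $N$ when $c_0$ is small enough in terms of $\rho$. They place antennas at every dyadic distance from a north--south line. Other layouts are discussed in Sec.~\ref{sec:reg}.

\subsection{Reconstruction Analysis}

Define the \emph{saturation number}
\[
B_*=\max\big\{1,\ \min\{Q^2\sigma,\ Q\sqrt{\sigma/s}\}\big\},
\]
where $\sqrt{\sigma/s}=\infty$ if $s=0$. Given a sensing operator $\Psi$, data $z$ and a noise level $\epsilon\ge0$, we estimate the sky by basis pursuit denoising:
\begin{equation}\label{eq:bpdn}
\tilde\theta\in\arg\min\big\{\|g\|_1:\ g\in\R^\Lambda,\ \|z-\Psi g\|_2\le\epsilon\big\}.
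\end{equation}

\begin{theorem}[Recovery up to saturation]\label{thm:main}
Under Assumptions~\ref{a:vis}--\ref{a:arr}, there is a constant $C$ with the following property. Fix $S\subset\Lambda$ with $|S|\le K$ and signs $\varsigma\in\{\pm1\}^S$, and suppose that
\begin{equation}\label{eq:main}
Q^2\min\{B,B_*\}\ge CKL^{19}.
\end{equation}
Let $\Psi=\Phi$, or let $\Psi=R\Phi$ with
\begin{equation}\label{eq:PM}
P\ge CL,\qquad P\min\{M,B\}\ge CKL^{11}.
\end{equation}
Then the following holds with probability at least $1-N^{-3}$. For every $\theta\in\R^\Lambda$ with $\varsigma_t\theta_t\ge0$ on $S$, and all $z$ and $\epsilon$ with $\|z-\Psi\theta\|_2\le\epsilon$, every solution of \eqref{eq:bpdn} satisfies
\[
\|\tilde\theta-\theta\|_\infty\le CL^3\epsilon+4\,\frac{\|\theta_{S^c}\|_1}{\sqrt K}.
\]
\end{theorem}

With all signs equal to $+1$, a single event covers every nonnegative sky. Those supported in $S$ are recovered exactly from noiseless data.

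The proof occupies Apps.~\ref{app:tracks}--\ref{app:main}. It divides the frequency plane into two regions. In a strip of width about $s$ around the vertical axis, the tracks are nearly tangent to each other, and we use their curvature. This gives the term $Q\sqrt{\sigma/s}$ in $B_*$. Outside the strip the tracks cross, and we use the fact that two frequencies determine at most one of them. This gives the term $Q^2\sigma$.

\subsection{Optimality}

Every track is horizontal where it meets the vertical axis. A thin horizontal rectangle on that axis is therefore missed by all of them, whatever the array.

\begin{theorem}[An invisible image]\label{thm:conv}
There is an absolute constant $C$ such that, if $N_1\ge CQ^2\log N$, there is a set $S\subset\Lambda$, depending only on $N,Q,B,\varphi,\delta$, with
\[
|S|\le CQ^2\min\{B,\ B_*\log^2N\}
\]
and the following property. For all antenna positions and all hour angles, some real image $h$ supported in $S$ satisfies $\|h\|_\infty=1$ and
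\[
\big|\hat h\big(A(H_b)(p_j-p_k)\big)\big|\le N^{-10}\qquad\text{for all } b \text{ and all } j\ne k .
\]
\end{theorem}

\begin{corollary}\label{cor:conv}
In the setting of Theorem~\ref{thm:conv}, fix any array and any schedule.
\begin{enumerate}
\item[(a)] There is no diagonal matrix $W$ for which $W\Phi$ has the RIP of order $|S|$ with distortion $1/2$.
\item[(b)] Let $\theta$ be uniform on $[0,1]^S$ and zero elsewhere, and let $\Delta$ be any Borel decoder. With probability at least $1-2/N$, there are data $z$ with $\|z-\Phi\theta\|_2\le N^{-10}$ and $\|\Delta(z)-\theta\|_\infty>N^{-2}$.
\end{enumerate}
\end{corollary}

Both statements are proved in App.~\ref{app:conv}. In (b) the skies are nonnegative and their support does not depend on the array, exactly as in Theorem~\ref{thm:main}. The decoder may include any compression of the visibilities. By (a), the scaling required in \cite[Assumption 5]{lwj} fails for every array once $B/B_*$ exceeds a polylogarithmic factor. The conditional guarantee of \cite{lwj} can then apply only at sparsities below $|S|$.

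\section{Regimes and Array Layouts}\label{sec:reg}

Table~\ref{tab:reg} gives the law for fixed angles and large $Q$. The formula for $B_*$ describes the transitions between its rows. For instance, approaching the terrestrial equator increases the recoverable sparsity like $|\sin\varphi|^{-1/2}$, until it reaches order $Q^4$. Batches beyond $B_*$ still help to average random noise, but they cannot fill the hole of Theorem~\ref{thm:conv}.

\begin{table}[h]
\centering
\caption{Recoverable sparsity for $B\ge B_*$, up to constants and logarithms.}\label{tab:reg}
\begin{tabular}{|l|c|c|}
\hline
Geometry & $B_*$ & Sparsity\\
\hline
$\delta=0$ & $1$ & $Q^2$\\
$\delta\ne0$, $\varphi\ne0$ & $Q$ & $Q^3$\\
$\delta\ne0$, $\varphi=0$ & $Q^2$ & $Q^4$\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Isotropic arrays]\label{rem:iso}
Suppose that $\varphi$ and $\delta$ are nonzero, and let the constants depend on them. Then Theorem~\ref{thm:main} also holds with the lower bound in Assumption~\ref{a:arr} replaced by $f(x)\ge c_0|x|^{-4/3}$. A centrally condensed power-law array thus attains the cubic law. This is proved at the end of App.~\ref{app:step}.
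\end{remark}

\begin{remark}[Short baselines are needed]
If $f$ is bounded by a constant, a union bound shows that, with probability at least $0.99$, no baseline is shorter than a constant times $1/Q$. Under Assumption~\ref{a:vis}, the samples then miss a square of side of order $1/Q$ around the origin. The construction of App.~\ref{app:conv}, applied to this square, gives an invisible image with $O(Q^2\log^2N)$ pixels. In the worst case, such an array gains at most a logarithmic factor over $Q^2$ from rotation.
\end{remark}

\section{Conclusion and Perspectives}

We have determined, up to logarithmic factors, how many sources Earth-rotation synthesis can stably recover on an arbitrary support. The answer depends on the curvature and the crossings of the tracks, and for long observations it is far below the number of visibilities. Modulated rank-one projections preserve it with a nearly minimal amount of data.

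Theorem~\ref{thm:main} is not uniform over supports. Whether one array can recover all skies of this sparsity at once remains open. We have not optimized the logarithms, so the result is a scaling law and not a numerical prediction for small arrays. It would also be interesting to find the corresponding laws for multi-frequency synthesis and for wide fields.

\appendices

\section{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:conv}}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The visibilities of a real image come in conjugate pairs, so they impose at most $V$ real equations. If $B\le B_*\log^2N$, then $V+1\le Q^2B\le Q^4\log^2N\le N$. Any set of $V+1$ pixels then supports an exact null vector. For larger $B$, it suffices to find a suitable $S$ of size $O(Q^2B_*\log^2N)$.

\emph{A hole.} Put $\ell_1=1/(64B_*)$ and $\ell_2=1/(64Q^2)$. We claim that there is $v\in[\frac18,\frac14]$ for which no track meets the rectangle
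\[
\mathcal O=\{\xi:\ |\xi_1|<\ell_1,\ |\xi_2-v|<\ell_2\}.
\]
Only baselines with $|u|\ge1/16$ can reach such a rectangle. They have $r\ge s/16$ by \eqref{eq:r}. On a track, $\xi_2=\eta u_2\pm\sigma\sqrt{r^2-\xi_1^2}$. For $|\xi_1|<\ell_1$, these values lie in two intervals, each of length at most $\sigma\min\{\ell_1,\ell_1^2/r\}$.

This length is at most $\ell_2$. Indeed, if $B_*\ge Q^2\sigma$, then $\sigma\ell_1\le\ell_2$. Otherwise $s>0$ and $B_*\ge Q\sqrt{\sigma/s}$, so that $16\sigma\ell_1^2/s\le\ell_2$. There are at most $2Q^2$ intervals, and their $\ell_2$-neighborhoods have total length at most $6Q^2\ell_2<1/8$. Any $v\in[\frac18,\frac14]$ outside these neighborhoods proves the claim.

\emph{An image concentrated in the hole.} Let $k=\lceil\log_2(2N^{11})\rceil$ and $m_i=\lceil1/\ell_i\rceil$, and set
\[
D_i(x)=\Big(\frac1{m_i}\sum_{j=0}^{m_i-1}e(-jx)\Big)^k,\qquad i=1,2 .
\]
The coefficients of $D_i$ are nonnegative and sum to $1$. The bracket has modulus at most $1/(2m_i\operatorname{dist}(x,\mathbb Z))$, so $|D_i(x)|\le2^{-k}$ whenever $\operatorname{dist}(x,\mathbb Z)\ge\ell_i$.

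Define $g$ by $\F g(\xi)=D_1(\xi_1)D_2(\xi_2-v)$. It is supported in
\[
S=\{0,\dots,km_1-1\}\times\{0,\dots,km_2-1\}.
\]
This set has the required size, lies in $\Lambda$, and does not depend on $v$. Moreover, $\|g\|_1=1$ and $|\hat g|\le2^{-k}$ outside $\mathcal O$.

The sampled frequencies are symmetric about the origin. Hence the spectra of $\Re g$ and $\Im g$ are also bounded by $2^{-k}$ on them. One of these two images has $\ell_1$-norm at least $1/2$, and so $\ell_\infty$-norm at least $1/(2N)$. Normalizing it gives $h$, since $2N2^{-k}\le N^{-10}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
We have $|\Phi h|\le N^{-10}|\Phi\mathbf e_t|$ entrywise, and $\|h\|_2\ge1$. Thus $\|W\Phi h\|_2\le N^{-10}\|W\Phi\mathbf e_t\|_2\|h\|_2$, which proves (a).

For (b), call $\theta\in[0,1]^S$ good if no such data exist. Suppose that $\theta$ and $\theta+xh$ are both good. Then $|x|\le1$, so $z=\Phi\theta$ is admissible data for both, and hence $|x|\le2N^{-2}$. Each line parallel to $h$ therefore meets the good set in length at most $2N^{-2}\|h\|_2$. The projection of the cube on $h^\perp$ has volume $\|h\|_1/\|h\|_2$. By Fubini's theorem, the good set has volume at most $2N^{-2}\|h\|_1\le2/N$.
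\end{proof}

\section{Averages along the Tracks}\label{app:tracks}

From now on, Assumptions~\ref{a:vis}--\ref{a:arr} hold. Let $\mu$ be the uniform probability measure on $\Hc$ for the random schedule, and on $\{H_1,\dots,H_B\}$ for the regular schedule.

\begin{lemma}[Curvature and crossing]\label{lem:tracks}
Let $\sigma>0$ and $g\in\C^\Lambda$.
\begin{enumerate}
\item[(a)] If $|u|\le\rho$ and the radius $r$ in \eqref{eq:r} is positive, then
\[
\int|\F g(A(H)u)|^2\ud\mu(H)\lesssim(\sigma r^2)^{-1/3}\|g\|_{6/5}^2 .
\]
\item[(b)] If $\xi\in\D$ and $|\xi_1|>8\rho^2s$, then
\[
|\xi_1|\iint\big|\F g\big(A(H')A(H)^{-1}\xi\big)\big|\ud\mu(H)\ud\mu(H')\lesssim\sqrt{L/\sigma}\,\|g\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first take $\mu$ uniform on $\Hc$.

\emph{Part (a).} The planar Stein--Tomas theorem \cite[Ch.~IX]{stein} states that
\[
\int_0^{2\pi}\Big|\int_{\R^2}G(x)\,e(-x_1\cos H-x_2\sin H)\ud x\Big|^2\ud H\le C\|G\|_{L^{6/5}}^2 .
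\]
By \eqref{eq:track}, the track is the image of the unit circle under an affine map whose determinant has modulus $\sigma r^2$. A modulation and a linear change of variable give the same inequality on the track, with constant $C(\sigma r^2)^{-1/3}$.

Let $G$ equal $g_t$ on the square of side $1/(2\rho)$ centered at $t$, for each $t\in\Lambda$, and vanish elsewhere. Then $\|G\|_{L^{6/5}}\le\|g\|_{6/5}$. The Fourier transform of $G$ is $\F g$ times a factor that is at least $(\pi\rho)^{-2}$ on the disc $|\xi|\le\rho$. This disc contains the track, and (a) follows.

\emph{Part (b).} Replacing $(\xi,g)$ by $(-\xi,\bar g)$ if needed, assume that $\xi_1>0$. The hypothesis gives $s\le1/(16\rho^2)$. Hence $\eta\cos H\ge1/\rho-s\ge1/(2\rho)$, and so
\begin{equation}\label{eq:cos}
\eta\ge1/(2\rho),\qquad \cos H\ge1/(2\rho)\quad\text{on }\Hc .
\end{equation}
In particular $|\Hc|<\pi$. For a given $H$, let $u=A(H)^{-1}\xi$, and let $\zeta$ be associated with $u$ as in \eqref{eq:track}. Since $|u_2\sin\varphi|\le\rho s\le\xi_1/(8\rho)$, the first row of $A$ gives
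\begin{equation}\label{eq:pos}
u_1\ge\tfrac78\xi_1,\qquad \Re\zeta\ge\xi_1/(4\rho)\quad\text{on all of }\Hc .
\end{equation}

Write $\zeta(H)=\xi_1+\im y$. Then $u_1=\xi_1\cos H+y\sin H$ and $u_2\sin\varphi=y\cos H-\xi_1\sin H$. Multiplying the identity $\xi_2=y\sin\delta+\eta u_2$ by $\sin\varphi$, we obtain
\[
y\det A(H)=\xi_2\sin\varphi+\eta\xi_1\sin H .
\]
Differentiating with $\xi$ fixed gives $\mathrm dy/\mathrm dH=\eta u_1/\det A(H)\gtrsim\xi_1$.

Let $\tau=H'-H$ and $w=\zeta(H')-\zeta(H)=(\xi_1+\im y)(e^{\im\tau}-1)$. By \eqref{eq:track},
\[
\Xi(H,H'):=A(H')A(H)^{-1}\xi=\xi+(\Re w,\ \sin\delta\,\Im w).
\]
The Jacobian of $(y,\tau)\mapsto w$ has modulus $|\Im w|$. Also $\Im w=\int_H^{H'}\Re\zeta$, so $|\Im w|\gtrsim\xi_1|\tau|$ by \eqref{eq:pos}. The modulus $J$ of the Jacobian of $\Xi$ therefore satisfies
\[
J(H,H')\gtrsim\sigma\xi_1^2\,|H-H'| .
\]

The map $\Xi$ is injective off the diagonal. Indeed, its value determines $w$, and $\Im w\ne0$. The identity $|\xi_1+\im y+w|=|\xi_1+\im y|$ then determines $y$. This determines $H$ by monotonicity, and finally $\tau$. The image of $\Xi$ lies in the disc of radius $\rho$, on which $\int|\F g|^2\lesssim\|g\|_2^2$. By the Cauchy--Schwarz inequality and a change of variables,
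\[
\iint_{|\tau|>1/N}|\F g\circ\Xi|\le\Big(\iint|\F g\circ\Xi|^2J\Big)^{1/2}\Big(\iint_{|\tau|>1/N}\frac1J\Big)^{1/2}\lesssim\|g\|_2\,\frac{\sqrt{L/\sigma}}{\xi_1}.
\]
The region $|\tau|\le1/N$ contributes $\lesssim N^{-1}\sqrt N\|g\|_2$. This proves (b).

\emph{The regular schedule.} Let $\psi$ be a Schwartz function whose Fourier transform equals $1$ on $[-1,1]^2$. Then $\F g=\F g*N_1^2\psi(N_1\,\cdot)$. Put $k(x)=N_1^2(1+N_1|x|)^{-3}$, so that $\int k\lesssim1$. Whenever $|\xi-\xi'|\lesssim1/N_1$, it follows that
\[
|\F g(\xi)|^a\lesssim\int|\F g(\xi'-x)|^a\,k(x)\ud x,\qquad a\in\{1,2\}.
\]
The maps $H\mapsto A(H)u$ and $\Xi$ have Lipschitz constants $\lesssim1$, and each $H_b$ is the midpoint of a cell of length at most $2\pi/N_1$. Average the last inequality over each cell, or each product of two cells. This bounds the discrete averages by the continuous ones for the translates $\F g(\cdot-x)$, integrated against $k$. A translation only changes the phases of the entries of $g$, so (a) and (b) carry over.
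\end{proof}

\section{Averages over Antenna Pairs}\label{app:pairs}

We measure errors in the norm
\[
\nk g=\max_{|T|\le3K}\|g_T\|_2\ \le\ \min\big\{\|g\|_2,\ (3K)^{1/3}\|g\|_6,\ (3K)^{1/2}\|g\|_\infty\big\}.
\]
Let $F$ be a polynomial of degree at most $d$ in independent uniform signs, or in independent uniform phases and their conjugates. Hypercontractivity \cite{bonami,weissler} gives $\|F\|_{L^a}\le(a-1)^{d/2}\|F\|_{L^2}$ for $a\ge2$. For $N$ such polynomials with $d\le4$, the choice $a=2L$ yields
\begin{equation}\label{eq:hyper}
\E\max_{t}\frac{|F_t|^2}{\E|F_t|^2}\lesssim L^d ,
\end{equation}
with the convention $0/0=0$. Symmetrization and \eqref{eq:hyper} with $d=1$ show that i.i.d.\ random images $Y_1,\dots,Y_m$ satisfy
\begin{equation}\label{eq:type}
\E\Big\|\frac1m\sum_bY_b-\E Y_1\Big\|_{[K]}^2\lesssim\frac L{m^2}\,\E\max_{|T|\le3K}\sum_b\|(Y_b)_T\|_2^2\le\frac Lm\,\E\nk{Y_1}^2 .
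\end{equation}

Let $p_1,\dots,p_n,q_1,\dots,q_n$ be $2n\le Q$ of the antennas. For a bounded kernel $Y(p,q)\in\C^\Lambda$, put $U[Y]=n^{-2}\sum_{j,k}Y(p_j,q_k)$. Below, $p$ and $q$ are independent with density $f$, and $\E_p$ and $\E_q$ integrate over one of them.

\begin{lemma}\label{lem:U}
Set $W_t=\sum_{j,k}|Y_t(p_j,q_k)|^2$ and $\mathcal W=\E\max_{|T|\le3K}\sum_{t\in T}W_t$. Then
\[
\E\nk{U[Y]-\E Y}^2\lesssim\frac{\E\|\E_qY\|_2^2+\E\|\E_pY\|_2^2}n+\frac{L^2}{n^4}\,\mathcal W .
\]
One always has $\mathcal W\le n^2\,\E\nk Y^2$. If $|Y_t|\le\lambda$, $\E_q|Y_t|^2\le v_t$ and $\E_p|Y_t|^2\le v_t$ almost surely, for deterministic $\lambda>0$ and $v_t$, then also
\[
\mathcal W\lesssim L^2\Big(n^2\max_{|T|\le3K}\sum_{t\in T}v_t+K\lambda^2\Big).
\]
\end{lemma}

\begin{proof}
Let $Y^\circ=Y-\E_pY-\E_qY+\E Y$. Hoeffding's decomposition writes $U[Y]-\E Y$ as $U[Y^\circ]$ plus two averages of $n$ independent centered images. Their variances in $\ell_2$ give the first term.

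Take independent copies $p_j'$ and $q_k'$ of the antennas. Then $Y^\circ(p_j,q_k)$ is the conditional mean of
\[
Y(p_j,q_k)-Y(p_j',q_k)-Y(p_j,q_k')+Y(p_j',q_k').
\]
Exchanging $p_j$ and $p_j'$ changes the sign of row $j$ of this array, and likewise for the columns. With independent uniform signs $\varepsilon_j,\varepsilon_k'$, Jensen's inequality thus gives
\[
\E\nk{U[Y^\circ]}^2\le\frac{16}{n^4}\,\E\Big\|\sum_{j,k}\varepsilon_j\varepsilon_k'Y(p_j,q_k)\Big\|_{[K]}^2 .
\]
Given the antennas, coordinate $t$ of the last sum has second moment $W_t$. Applying \eqref{eq:hyper} with $d=2$ gives the second term. The first bound on $\mathcal W$ is immediate.

For the second bound we use the following fact. If independent variables lie in $[0,a]$ and their means sum to at most $a$, then their sum exceeds $xa$ with probability at most $e^{2-x}$. This follows from Markov's inequality and $e^y\le1+2y$ on $[0,1]$.

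Fix $t$ and $x\ge1$, and put $a_t=n^2v_t+\lambda^2$. Given $p_j$, the fact shows that the $j$th row sum of $W_t$ exceeds $xa_t$ with probability at most $e^{2-x}$. Given all the $q_k$, the row sums truncated at $xa_t$ are independent, and their means sum to at most $n^2v_t$. A second use of the fact gives $\mathbb P(W_t>x^2a_t)\le(n+1)e^{2-x}$. A union bound and an integration yield $\E\max_tW_t/a_t\lesssim L^2$, and the claim follows.
\end{proof}

\section{Approximating a Sparse Image by a Dirty Map}\label{app:step}

\begin{proposition}\label{prop:step}
There is a constant $C_1\ge1$ with the following property. Select $2n$ antennas and $m$ batches, and suppose that one of these conditions holds:
\begin{enumerate}
\item[(i)] the hour angles are fixed points of $\Hc$, and $n^2\ge C_1KL^4$;
\item[(ii)] the batches form the whole regular schedule, and
\begin{equation}\label{eq:star}
\sigma n^4\ge C_1KL^{15},\qquad \sqrt\sigma\,n^3\ge C_1\sqrt s\,KL^6;
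\end{equation}
\item[(iii)] the schedule is random, \eqref{eq:star} holds, $m\ge C_1L$, and $mn^2\ge C_1KL^5$.
\end{enumerate}
Let $w\in\C^\Lambda$ be $3K$-sparse with $\|w\|_2=1$. Then there is $c\in\C^V$, a measurable function of $w$ and of the selected antennas and hour angles, such that
\[
\E\nk{\Phi^*c-w}^2\le2^{-12},\qquad \E\|c\|_2^2\lesssim\frac{L^2V}{mn^2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: weights.} For a pair $(p,q)$, write $u=p-q$ and $a(u)=|u_1|+1/N$. Define
\[
E(u)=[-a(u),a(u)]\times[-1,1],\qquad
\omega(p,q)=\frac{\mathbf 1\{|u|\le\rho,\ p\in E(u)\}}{|E(u)|\,f(p)f(q)} .
\]
Where the indicator is nonzero, $|p|,|q|\le3\rho$, and both east coordinates have modulus at most $2a(u)$. So $1/f(p)$ and $1/f(q)$ are $\lesssim La(u)$. For bounded $F$, we obtain
\begin{equation}\label{eq:w}
\omega\lesssim L^2a(u),\qquad \E[\omega F(u)]=\int_{|u|\le\rho}F(u)\ud u,\qquad \E_q[\omega F(u)]=\int\pi_p(u)F(u)\ud u .
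\end{equation}
Here $\pi_p(u)=\omega(p,p-u)f(p-u)$ satisfies $0\le\pi_p\lesssim L$ and $\E_p\pi_p(u)\le1$. The same statements hold with the roles of $p$ and $q$ exchanged.

\emph{Step 2: the estimator.} Let $\chi:\R^2\to\{0,1\}$ be a deterministic selection of baselines, chosen below. Define
\[
Z_H(p,q)_t=\omega\,\chi(u)\det A(H)\;\hat w(A(H)u)\;e(t\cdot A(H)u),\qquad X=\int Z_H\ud\mu(H).
\]
For a selected batch $b$ and the pair $(p_j,q_k)$, let the entry of $c$ be $\sqrt V\,Z_{H_b}(p_j,q_k)_0/(mn^2)$. Set the other entries to zero. Since $\hat w$ vanishes outside $\D$,
\[
\Phi^*c=\frac1m\sum_bU[Z_{H_b}].
\]

Fix $H$, and abbreviate $A=A(H)$. Recall that $Au\in\D$ implies $|u|\le\rho$. By \eqref{eq:w} and the substitution $\xi=Au$,
\begin{equation}\label{eq:mean}
(\E Z_H)_t=\int\chi(A^{-1}\xi)\,\hat w(\xi)\,e(t\cdot\xi)\ud\xi,\qquad \E\big[\omega\det A\,|\hat w(Au)|^2\big]=1 .
\end{equation}
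Bessel's inequality gives $\|\E Z_H\|_2\le1$. The formula for $\E_qZ_H$ has the extra factor $\pi_p(A^{-1}\xi)$ under the integral. Bessel's inequality therefore also gives
\begin{equation}\label{eq:lin}
\E\|\E_qZ_H\|_2^2\le\int\E_p\big[\pi_p(A^{-1}\xi)^2\big]\,|\hat w(\xi)|^2\ud\xi\lesssim L .
\end{equation}
The same bound holds for $\E_pZ_H$. By convexity, both bounds hold for $X$, whatever $\chi$ is.

All the coordinates of $Z_H$ have the same modulus. Its second moment is $\lesssim L^2$, by \eqref{eq:w}, \eqref{eq:mean} and $\det A\le1$. This proves the bound on $\E\|c\|_2^2$. By Lemma~\ref{lem:U}, it also gives
\begin{equation}\label{eq:snap}
\E\nk{U[Z_H]-\E Z_H}^2\lesssim\frac Ln+\frac{KL^4}{n^2}.
\end{equation}
In case (i), take $\chi=1$. Then $\E Z_H=w$ for every $H$, and the proposition follows from \eqref{eq:snap} by convexity.

\emph{Step 3: baselines near the axis.} In cases (ii) and (iii) we have $\sigma>0$. Partition the disc $|u|\le\rho$ into
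\[
\Omega_0=\{|u_1|\le1/N\},\qquad \Omega_1=\{1/N<|u_1|\le20\rho^3s\},
\]
and the remainder $\Omega_2$. Write $X=X^0+X^1+X^2$ accordingly, and let $\chi=1$ outside $\Omega_2$. The bounds \eqref{eq:lin} hold for each piece.

On $\Omega_0$ we have $\omega\lesssim L^2/N$. Hence $\E\nk{X^0}^2\lesssim KL^2/N\le L^2$.

For $\Omega_1$, the dual form of Lemma~\ref{lem:tracks}(a) reads
\[
\Big\|\Big(\int F(H)\,e(t\cdot A(H)u)\ud\mu(H)\Big)_{t\in\Lambda}\Big\|_6^2\lesssim(\sigma r^2)^{-1/3}\int|F|^2\ud\mu .
\]
On $\Omega_1$ we have $r\ge|u_1|$ and $\omega\lesssim L^2|u_1|$. So $\omega(\sigma r^2)^{-1/3}\lesssim L^2(s/\sigma)^{1/3}$, and
\[
\nk{X^1}^2\lesssim K^{2/3}L^2(s/\sigma)^{1/3}\int\omega\det A(H)\,|\hat w(A(H)u)|^2\ud\mu(H).
\]
By \eqref{eq:mean}, $\E\nk{X^1}^2\lesssim K^{2/3}L^2(s/\sigma)^{1/3}$.

\emph{Step 4: crossing baselines.} If $\Omega_2$ is nonempty, then $s<1/(20\rho^2)$, so \eqref{eq:cos} holds. For $u\in\Omega_2$ and $\xi=A(H)u$ with $H\in\Hc$, we then have
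\begin{equation}\label{eq:zone}
|\xi_1|\ge\frac{|u_1|}{2\rho}-\rho s\ge\frac{9|u_1|}{20\rho}>8\rho^2s .
\end{equation}
We discard the tracks along which $\hat w$ is unusually large. Put
\[
I(u)=\mathbf 1_{\Omega_2}(u)\,|u_1|\int|\hat w(A(H')u)|\ud\mu(H').
\]
By \eqref{eq:zone} and Lemma~\ref{lem:tracks}(b), every $\xi\in\D$ satisfies $\int I(A(H)^{-1}\xi)\ud\mu(H)\lesssim\sqrt{L/\sigma}$. Choose $\chi=\mathbf 1\{I\le C_2\sqrt{L/\sigma}\}$ with a large enough constant $C_2$. Markov's inequality gives
\[
\int\chi(A(H)^{-1}\xi)\ud\mu(H)\ge1-2^{-7}\qquad\text{for all }\xi\in\D .
\]
With \eqref{eq:mean} and Bessel's inequality, this shows that
\begin{equation}\label{eq:bias}
\|\E X-w\|_2\le2^{-7}.
\end{equation}
The truncation also ensures that $|X^2_t|\lesssim L^2\chi(u)I(u)\lesssim L^{5/2}\sigma^{-1/2}$.

It remains to bound the variances. Put
\[
F_u(H)=\det A(H)\,\hat w(A(H)u),\qquad x_t(u)=\int F_u(H)\,e(t\cdot A(H)u)\ud\mu(H).
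\]
By \eqref{eq:w}, both $\E_q|X^2_t|^2$ and $\E_p|X^2_t|^2$ are at most
\[
v_t=C_3L^3\int_{\Omega_2}|u_1|\,|x_t(u)|^2\ud u
\]
for a constant $C_3$. Let $|T|\le3K$. Expand the square and use $2|F_u(H)F_u(H')|\le|F_u(H)|^2+|F_u(H')|^2$ to get
\[
\sum_{t\in T}|x_t(u)|^2\le\iint|F_u(H)|^2\,\Big|\sum_{t\in T}e\big(t\cdot(A(H)u-A(H')u)\big)\Big|\ud\mu(H)\ud\mu(H').
\]
For each $H$, substitute $\xi=A(H)u$. The inner sum becomes $\F g^\xi(A(H')A(H)^{-1}\xi)$, where $g^\xi_t=\mathbf 1_T(t)e(t\cdot\xi)$ has $\ell_2$-norm at most $\sqrt{3K}$. A second use of \eqref{eq:zone} and Lemma~\ref{lem:tracks}(b) yields
\[
\sum_{t\in T}v_t\lesssim L^3\sqrt{KL/\sigma}\int|\hat w(\xi)|^2\ud\xi=L^{7/2}\sqrt{K/\sigma}.
\]

\emph{Step 5: conclusion.} Apply Lemma~\ref{lem:U} to each piece. We use its first bound on $\mathcal W$ for $X^0$ and $X^1$, and its second for $X^2$. This gives
\begin{equation}\label{eq:all}
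\E\nk{U[X]-\E X}^2\lesssim\frac Ln+\frac{L^4}{n^2}+\frac{L^4K^{2/3}(s/\sigma)^{1/3}}{n^2}+\frac{L^{15/2}\sqrt{K/\sigma}}{n^2}+\frac{L^9K}{\sigma n^4}.
\end{equation}
Under \eqref{eq:star}, each term is at most $C_1^{-1/4}$. In case (ii) we have $\Phi^*c=U[X]$, so \eqref{eq:bias} and \eqref{eq:all} finish the proof for large $C_1$.

In case (iii), condition on the antennas. The images $U[Z_{H_b}]$ are then i.i.d.\ with mean $U[X]$. By \eqref{eq:type}, \eqref{eq:snap} and $\|\E Z_H\|_2\le1$,
\[
\E\nk{\Phi^*c-U[X]}^2\lesssim\frac Lm\Big(1+\frac Ln+\frac{KL^4}{n^2}\Big)\lesssim\frac1{C_1}.
\]
Together with \eqref{eq:bias} and \eqref{eq:all}, this finishes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:iso}]
The density enters App.~\ref{app:main} only through Proposition~\ref{prop:step}. In Step 1, let $E(u)$ be the disc of radius $|u|$ around the origin. Then $\omega\lesssim|u|^{2/3}$ and $\pi_p(u)\lesssim|u|^{-2/3}$, likewise with $p$ and $q$ exchanged, and the identities in \eqref{eq:w} are unchanged.

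The right side of \eqref{eq:lin} becomes $\int|\xi|^{-2/3}|\hat w|^2\lesssim K^{1/3}$. To see this, split the integral at $|\xi|=K^{-1/2}$ and use $|\hat w|^2\le3K$. Take $\chi=1$. Since $r\ge s|u|$, the argument for $\Omega_1$ now applies to all baselines and gives $\E\nk X^2\lesssim K^{2/3}$.

Thus $L/n$ is replaced by $K^{1/3}/n$ in \eqref{eq:snap} and in the last display above. The right side of \eqref{eq:all} is replaced by $K^{1/3}/n+L^2K^{2/3}/n^2$. These quantities are small under the same conditions.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The constant $C$ of the theorem is chosen large in terms of $C_1$.

\emph{Step 1: independent groups.} Let $G=\lceil40L\rceil$. Form $G$ disjoint groups of $2n$ antennas, with $n=\lfloor Q/(2G)\rfloor$. Since $B_*\le Q^2$, condition \eqref{eq:main} gives $Q^4\ge CL^{19}$, and so $n\gtrsim Q/L$.

If $\min\{B,B_*\}\le200C_1L^2$, then \eqref{eq:main} implies case (i) of Proposition~\ref{prop:step}. We then condition on the schedule and give all the batches to every group.

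Otherwise $B_*=\min\{Q^2\sigma,Q\sqrt{\sigma/s}\}$, and \eqref{eq:main} implies \eqref{eq:star}. For the regular schedule we use case (ii). For the random schedule we give each group its own $m=\lfloor B/G\rfloor$ batches. Then $m\ge C_1L$ and $mn^2\gtrsim Q^2B/L^3$, so case (iii) applies.

In all cases, each group provides, for any $3K$-sparse unit vector $w$, a vector $c$ with
\begin{equation}\label{eq:c}
\E\nk{\Phi^*c-w}^2\le2^{-12},\qquad \E\|c\|_2^2\lesssim L^5 .
\end{equation}

\emph{Step 2: compression.} If $\Psi=\Phi$, put $d=c$. Suppose now that $\Psi=R\Phi$, and let $\Gamma_{bb'}=M^{-1}\sum_l\gamma_{lb}\gamma_{lb'}$. By Hoeffding's inequality, $\Gamma_{bb'}^2\le8L/M$ for all $b\ne b'$, except with probability $(NQ)^{-4}$ at most. Condition on modulations with this property.

Give each group its own set $\mathcal P$ of $P'=\lfloor P/G\rfloor\gtrsim P/L$ projection indices. Let $d$ equal $(P/P')Rc$ on these indices and zero elsewhere. Given $c$, we have $\E\|d\|_2^2=(P/P')\|c\|_2^2$.

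Condition also on the array and the schedule, and fix a pixel $t$. Let $c_b$ and $\phi_b$ be the parts of $c$ and $\Phi\mathbf e_t$ in batch $b$, viewed as matrices with zero diagonal. Note that $\|\phi_b\|_F^2\le1/B$. With $y_{ib}=\alpha_{ib}^*c_b\beta_{ib}$ and $x_{ib}=\alpha_{ib}^*\phi_b\beta_{ib}$,
\[
(\Psi^*d)_t=\frac1{P'}\sum_{i\in\mathcal P}\sum_{b,b'}\Gamma_{bb'}\,y_{ib}\,\overline{x_{ib'}} .
\]
This sum has mean $(\Phi^*c)_t$, and its terms are uncorrelated. Indeed, terms with different $i$ are independent, and so are distinct terms with $b=b'$. For a fixed $i$, multiplying each $\alpha_{ib}$ by a phase $e(\vartheta_b)$ preserves the distribution and multiplies the term $(b,b')$ by $e(\vartheta_{b'}-\vartheta_b)$. This makes all the remaining pairs uncorrelated.

By Cauchy--Schwarz and hypercontractivity, $\E|y_{ib}x_{ib'}|^2\lesssim\|c_b\|_F^2/B$. Hence
\[
\E\big|(\Psi^*d-\Phi^*c)_t\big|^2\lesssim\frac1{P'B}\sum_{b,b'}\Gamma_{bb'}^2\|c_b\|_F^2\lesssim\frac{L\,\|c\|_2^2}{P'\min\{M,B\}} .
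\]
Each coordinate is a polynomial of degree at most $4$ in the phases. By \eqref{eq:hyper} and \eqref{eq:c},
\[
\E\nk{\Psi^*d-\Phi^*c}^2\lesssim\frac{KL^{11}}{P\min\{M,B\}},
\]
which is at most $2^{-12}$ by \eqref{eq:PM}.

For both choices of $\Psi$, we thus have $\E\nk{\Psi^*d-w}^2\le2^{-10}$ and $\E\|d\|_2^2\lesssim L^6$. By Markov's inequality and homogeneity, for each fixed $3K$-sparse $w$, a group \emph{succeeds} with probability at least $1/2$, in the sense that
\begin{equation}\label{eq:succ}
\nk{\Psi^*d-w}\le\tfrac18\|w\|_2,\qquad \|d\|_2\lesssim L^3\|w\|_2 .
\end{equation}
Given the modulations, and the schedule in case (i), the groups are independent.

\emph{Step 3: dual certificates.} Fix $S_0\subset\Lambda$ with $|S_0|\le K+1$, and $w$ supported in $S_0$. We claim that, except with probability $e^{-5L}$ at most, there is $d$ such that $y=\Psi^*d$ satisfies
\begin{equation}\label{eq:cert}
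\|d\|_2\lesssim L^3\|w\|_2,\qquad \|(y-w)_{S_0}\|_\infty\le\frac{\|w\|_2}{N^3},\qquad \|y_{S_0^c}\|_\infty\le\frac{\|w\|_2}{4\sqrt K}.
\end{equation}

Start from the residual $w^0=w$, and present the current residual $w^j$ to the groups in turn. If a group fails, move on to the next one. If it succeeds with the vector $d^j$, put $g^j=w^j-\Psi^*d^j$. Let $w^{j+1}$ keep the entries of $g^j$ on $S_0$ and its $K$ largest entries in modulus outside $S_0$ (all of them if there are fewer). Then $w^{j+1}$ is $3K$-sparse and $g^j-w^{j+1}$ vanishes on $S_0$. By \eqref{eq:succ},
\[
\|w^{j+1}\|_2\le\tfrac18\|w^j\|_2,\qquad \|g^j-w^{j+1}\|_\infty\le\frac{\|w^j\|_2}{8\sqrt K}.
\]

The residual depends only on the earlier groups, so each trial succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, there are at least $G/4\ge k:=\lceil\log_2N\rceil$ successes, except with probability $e^{-G/8}\le e^{-5L}$ at most. Put $d=\sum_{j<k}d^j$. Then
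\[
w-y=w^k+\sum_{j<k}(g^j-w^{j+1}),\qquad \|w^k\|_2\le N^{-3}\|w\|_2 .
\]
Since $1/(7\sqrt K)+N^{-3}\le1/(4\sqrt K)$, this proves \eqref{eq:cert}.

Apply the claim to $w=\varsigma$, extended by zero, with $S_0=S$. Apply it also to $w=\mathbf e_t$ with $S_0=S\cup\{t\}$, for every $t\in\Lambda$. The total failure probability is at most $(N+1)e^{-5L}+(NQ)^{-4}\le N^{-3}$.

\emph{Step 4: the error bound.} Let $h=\tilde\theta-\theta$, so that $\|\Psi h\|_2\le2\epsilon$. Put
\[
x=\|h_{S^c}\|_1/\sqrt K,\qquad \tau=\|\theta_{S^c}\|_1/\sqrt K .
\]
Each certificate satisfies $|\langle y,h\rangle|=|\langle d,\Psi h\rangle|\le\epsilon'\|w\|_2$, for some $\epsilon'\lesssim L^3\epsilon$. The certificates of the unit sources give
\begin{equation}\label{eq:e1}
\|h\|_\infty\le\epsilon'+N^{-2}\|h\|_\infty+x/4 .
\end{equation}
Since $\langle\varsigma,\theta\rangle=\|\theta_S\|_1$, the minimality of $\tilde\theta$ gives
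\[
\|\theta\|_1\ge\|\theta+h\|_1\ge\|\theta_S\|_1+\langle\varsigma,h\rangle+\|h_{S^c}\|_1-\|\theta_{S^c}\|_1 .
\]
Hence $x\le2\tau+|\langle\varsigma,h\rangle|/\sqrt K$, and the certificate of $\varsigma$ yields
\begin{equation}\label{eq:e2}
x\le2\tau+\epsilon'+N^{-2}\|h\|_\infty+x/4 .
\end{equation}
Adding \eqref{eq:e1} and \eqref{eq:e2}, and using $N\ge4$, we obtain $\|h\|_\infty+x\le4\epsilon'+4\tau$. This proves Theorem~\ref{thm:main}. \qed

\end{document}
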